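\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{One Inequality Linking Regularized Policy Iteration and the Newton--Raphson Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized policy iteration (RPI) underlies soft actor-critic and many related algorithms. Li et al. showed that, for any strongly convex regularizer, RPI is the Newton--Raphson method for the smoothed Bellman equation and converges quadratically in an explicit region. Their analysis goes through convex conjugates, a Lipschitz estimate for the Jacobian, and a Taylor remainder bound. In this paper, we obtain both conclusions from one inequality, proved in two steps from the definition of strong convexity: the evaluation operator of a greedy policy matches the Bellman operator up to a quadratic error. Near the current iterate, this inequality gives the Newton equivalence. At the optimal value, one triangle inequality turns it into the quadratic rate. The resulting constant is one third of the original one and is optimal for arbitrary initial values. The same inequality also yields the results of Li et al. on inexact policy evaluation and third-order convergence.
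\end{abstract}

\section{Introduction}

Policy iteration is one of the basic methods for solving Markov decision processes (MDPs) \cite{puterman}, and its speed has long been explained by its relation to the Newton--Raphson (NR) method. Puterman and Brumelle \cite{pb} establish this relation in an abstract setting, where quadratic convergence follows if the greedy transition matrix is a Lipschitz function of the value. Bertsekas \cite{bertsekas} develops the picture of policy operators as tangents to the Bellman operator. Aguirregabiria and Mira \cite{am} identify policy iteration with Newton's method for the smooth Bellman equations of discrete choice models.

In reinforcement learning, smoothness usually comes from a regularizer. Geist et al. \cite{geist} develop a theory for general strongly convex regularizers, including linear convergence of regularized policy iteration (RPI). For Shannon entropy, Cen et al. \cite{cen} prove local quadratic convergence under a condition on the optimal state distribution, and Liu et al. \cite[Theorem 6.13]{liu} give an analysis without that condition. Li et al. \cite{li} treat all strongly convex regularizers. Their main result is that RPI is exactly the NR method and converges quadratically in the infinity norm, with an explicit constant \cite[Theorems 1 and 3]{li}.

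For general regularizers, the arguments of both \cite{li} and \cite{pb} must first control how the greedy policy varies with the value. This paper shows that the step can be dropped. Our contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof of the main result of \cite{li}. The key idea is to bound the value that the current policy loses at the optimum, without estimating its distance from the optimal policy. The whole proof consists of Lemma~\ref{lem} and Theorems~\ref{thm:nr} and~\ref{thm:quad}. The only outside theorem it needs is the contraction mapping principle.
\item We deduce the other three theorems of \cite{li} from the same lemma. Each of our Theorems 1--5 implies the theorem with the same number in \cite{li}.
\item We show by a one-state example that our quadratic constant cannot be reduced for arbitrary initial values.
\end{itemize}

The ingredients are classical. The estimate behind Lemma~\ref{lem} is a form of the duality between strong convexity and smoothness \cite{nesterov,kst}, and the way we prove it is familiar from stability arguments in online learning \cite{mcmahan}. Passing from a one-step loss to a value loss by contraction is the standard treatment of greedy policies \cite{sy}. What we add is the observation that these two steps are enough for the whole of the main result.

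\section{Preliminaries}

\subsection{Regularized Markov Decision Processes}

Consider an MDP with finite state set $\mathcal S$, finite action set $\mathcal A$, transition kernel $P$, reward $r$, and discount factor $\gamma\in(0,1)$. A policy $\pi$ assigns to each state a point $\pi(\cdot|s)$ of the probability simplex $\Delta$ on $\mathcal A$. Action values are vectors in $\mathbb R^{\mathcal S\times\mathcal A}$. We write $\|\cdot\|$ for the infinity norm, and inequalities involving vectors are read entrywise.

The regularizer $\Omega:\Delta\to\mathbb R$ is $\mu$-strongly convex with respect to $\|\cdot\|_1$. That is, for $p,p'\in\Delta$ and $t\in[0,1]$,
\begin{equation}\label{sc}
\begin{aligned}
\Omega((1-t)p+tp')\le{}&(1-t)\Omega(p)+t\Omega(p')\\
&-\tfrac{\mu}{2}t(1-t)\|p'-p\|_1^2 .
\end{aligned}
\end{equation}
Strong convexity in any other norm implies \eqref{sc} for some $\mu>0$. We do not require $\Omega$ to be differentiable. Given $\lambda>0$ and $x\in\mathbb R^{\mathcal A}$, put
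\[
\phi_x(p)=\langle p,x\rangle-\lambda\Omega(p),\qquad p\in\Delta .
\]
As in \cite{li}, the maximum of $\phi_x$ is taken to be attained. This is needed to define RPI, and it is automatic for lower semicontinuous $\Omega$.

The regularized self-consistency and Bellman operators are
\begin{equation}\label{ops}
\begin{aligned}
[T^\pi(q)](s,a)={}&r(s,a)\\
&+\gamma\sum_{s'}P(s'|s,a)\,\phi_{q(s',\cdot)}(\pi(\cdot|s')),\\
[B(q)](s,a)={}&\max_\pi\,[T^\pi(q)](s,a).
\end{aligned}
\end{equation}
A policy $\pi$ is \emph{greedy for} $q$ if $T^\pi(q)=B(q)$. Equivalently, $\pi(\cdot|s')$ maximizes $\phi_{q(s',\cdot)}$ at every $s'$ that has positive weight in \eqref{ops} for some $(s,a)$.

The map $T^\pi$ is affine. Its linear part $A_\pi$ has entries $\gamma P(s'|s,a)\pi(a'|s')$, which are nonnegative and sum to $\gamma$ in each row. Hence every $T^\pi$ is a $\gamma$-contraction, and so is their entrywise maximum $B$. Their fixed points are the policy value $q_\pi$ and the optimal value $q_*$. The triangle inequality gives
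\begin{equation}\label{norms}
(1-\gamma)\|z\|\le\|(I-A_\pi)z\|\le(1+\gamma)\|z\|,
\end{equation}
so $I-A_\pi$ is invertible.

Starting from any vector $q_0$, the algorithms choose a policy $\pi$ greedy for $q_k$ and set
\[
q_{k+1}=\begin{cases}q_\pi&\text{(RPI)},\\ (T^\pi)^M(q_k)&\text{(RMPI)},\end{cases}
\]
where RMPI stands for regularized modified policy iteration with $M\ge1$ evaluation steps. Throughout,
\[
e_k=\|q_*-q_k\|,\qquad K=\frac{\gamma}{2(1-\gamma)\lambda\mu}.
\]

\subsection{Newton--Raphson Method}

For an equation $F(q)=0$, the NR method moves from $q_k$ to the zero of the linearization $u\mapsto F(q_k)+F'(q_k)(u-q_k)$, namely
\[
q_{k+1}=q_k-F'(q_k)^{-1}F(q_k).
\]
An inexact Newton method \cite{des} moves to a point where the linearization equals some residual $r_k$.

\section{Smoothed Bellman Equation}

The smoothed Bellman equation is
\[
F(q):=B(q)-q=0 .
\]
The following lemma is the one place where our analysis uses strong convexity.

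\begin{lemma}[tangency inequality]\label{lem}
Let $\pi$ be greedy for $q$. Then, for every $u$,
\begin{equation}\label{tan}
0\le B(u)-T^\pi(u)\le(1-\gamma)K\|u-q\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The lower bound holds by the definition of $B$. For the upper bound, let $p$ maximize $\phi_x$, let $p'\in\Delta$, and put $d=\|p'-p\|_1$. By maximality and \eqref{sc}, for $0<t<1$,
\[
\begin{aligned}
0&\ge\frac{\phi_x((1-t)p+tp')-\phi_x(p)}{t}\\
&\ge\phi_x(p')-\phi_x(p)+\tfrac{\lambda\mu}{2}(1-t)d^2 .
\end{aligned}
\]
Letting $t\to0$, we obtain for every $y\in\mathbb R^{\mathcal A}$
\begin{equation}\label{square}
\begin{aligned}
\phi_y(p')-\phi_y(p)&=\langle p'-p,y-x\rangle+\phi_x(p')-\phi_x(p)\\
&\le d\,\|y-x\|-\frac{\lambda\mu}{2}d^2\le\frac{\|y-x\|^2}{2\lambda\mu}.
\end{aligned}
\end{equation}
Take $x=q(s',\cdot)$, $y=u(s',\cdot)$ and $p=\pi(\cdot|s')$. Maximizing over $p'$ and summing over $s'$ with the weights $\gamma P(s'|s,a)$ gives \eqref{tan}, since $\gamma/(2\lambda\mu)=(1-\gamma)K$.
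\end{proof}

\section{Connections between RPI and the NR Method}

In this section, we use Lemma~\ref{lem} for $u$ near $q$.

\subsection{RPI as the NR Method}

Differentiability of $F$, the formula for its Jacobian, and the equivalence all come from recognizing the linearization of $F$.

\begin{theorem}[RPI is the NR method]\label{thm:nr}
Let $q$ be any vector and let $\pi$ be greedy for $q$. Then $F$ is differentiable at $q$, its Jacobian $F'(q)=A_\pi-I$ is invertible, and
\[
q-F'(q)^{-1}F(q)=q_\pi .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem}, the affine map $u\mapsto T^\pi(u)-u$ differs from $F(u)$ by $O(\|u-q\|^2)$. By the definition of the derivative, it is therefore the linearization of $F$ at $q$:
\begin{equation}\label{lin}
F(q)+F'(q)(u-q)=T^\pi(u)-u .
\end{equation}
Thus $F'(q)=A_\pi-I$, which is invertible by \eqref{norms}. The zero of the left side is the NR iterate, and the zero of the right side is $q_\pi$.
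\end{proof}

\subsection{RMPI as an Inexact Newton Method}

Identity \eqref{lin} also gives the residual left by a truncated evaluation.

\begin{theorem}[RMPI is an inexact Newton method]\label{thm:inexact}
If $\pi$ is greedy for $q_k$ and $q_{k+1}=(T^\pi)^M(q_k)$, then
\[
F(q_k)+F'(q_k)(q_{k+1}-q_k)=A_\pi^MF(q_k).
\]
\end{theorem}

\begin{proof}
By \eqref{lin}, the left side equals
\[
(T^\pi)^M(T^\pi(q_k))-(T^\pi)^M(q_k)=A_\pi^M\bigl(T^\pi(q_k)-q_k\bigr),
\]
and $T^\pi(q_k)=B(q_k)$.
\end{proof}

In \cite{li}, the matrix $A_\pi$ is written $\gamma P\nabla f_\Omega(q_k)$.

\section{Convergence Analysis}

In this section, we use Lemma~\ref{lem} at $u=q_*$.

\subsection{Quadratic Convergence of RPI}

\begin{theorem}[quadratic convergence of RPI]\label{thm:quad}
For every $q_0$ and every $k\ge0$, the RPI iterates satisfy
\begin{equation}\label{quad}
e_{k+1}\le Ke_k^2,\qquad e_k\le K^{-1}(Ke_0)^{2^k}.
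\end{equation}
In particular, RPI converges quadratically whenever $e_0<1/K$.
\end{theorem}

\begin{proof}
Let $\pi$ be greedy for $q_k$. We have $q_*=B(q_*)$ and $q_{k+1}=T^\pi(q_{k+1})$, so Lemma~\ref{lem} and contraction give
\[
\begin{aligned}
e_{k+1}&\le\|B(q_*)-T^\pi(q_*)\|+\|T^\pi(q_*)-T^\pi(q_{k+1})\|\\
&\le(1-\gamma)Ke_k^2+\gamma e_{k+1}.
\end{aligned}
\]
Hence $Ke_{k+1}\le(Ke_k)^2$, and induction finishes the proof.
\end{proof}

Theorem 3 of \cite{li} asserts \eqref{quad} with the larger constant $3K=\frac32\frac{\gamma}{1-\gamma}\frac1{\lambda\mu}$ in place of $K$, and with the smaller region $e_0\le1/(3K)$. Both bounds in \eqref{quad} are nondecreasing in $K$, so the main result of \cite{li} is now proved in full. For negative Shannon entropy we have $\mu=1$, and the bounds are independent of $|\mathcal S|$ and $|\mathcal A|$.

\begin{remark}[iterates that are policy values]
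Every policy satisfies $T^\pi(q_*)\le q_*$, and iterating the monotone map $T^\pi$ gives $q_\pi\le q_*$. So if $q_k$ is the value of a policy, as it is for all $k\ge1$, the entries of $q_*-q_k$ lie in $[0,e_k]$. In \eqref{square} the entries of $p'-p$ sum to zero, so we may subtract $e_k/2$ from each entry of $y-x$. (Such a shift also appears in \cite[Lemma 27]{mei}.) This gives $e_{k+1}\le\frac K4e_k^2$, with a constant twelve times smaller than that of \cite{li}.
\end{remark}

\textbf{Comparison with Prior Art.}
We know of three earlier routes to a bound like \eqref{quad}.
\begin{enumerate}
\item \emph{Newton analysis.} Li et al. \cite{li} quote the differentiability and the Lipschitz gradient of a convex conjugate. They then prove three propositions on the Jacobian, compare the two iterations entry by entry, and split the Newton error using a quoted Taylor remainder bound. Expanding at $q_k$ instead of $q_*$ would reduce their constant to $K$, but would still need the Lipschitz estimate and the remainder bound. Our proof needs neither, and Theorem~\ref{thm:quad} involves no derivative or matrix inverse.

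\item \emph{Order comparison.} With $\pi_*$ greedy for $q_*$, the method of \cite{pb} and \cite[Section 6.4]{puterman} leads to
\[
0\le q_*-q_{k+1}\le(I-A_\pi)^{-1}(A_{\pi_*}-A_\pi)(q_*-q_k).
\]
This uses the support inequality for $B$, the positivity of the inverse, and the domination of policy values by $q_*$. One must then bound the inverse and prove that greedy policies are Lipschitz in the value, which is a hypothesis in those works. The outcome is the constant $2K$, and differentiability of $F$ takes a further argument. Our proof does not use $\pi_*$, a Lipschitz estimate, or an ordering of the iterates.

\item \emph{Divergence identities.} For Shannon entropy, one can write the suboptimality of a policy as a discounted average of Kullback--Leibler divergences, and bound these by squared differences of logits \cite[Lemmas 26 and 27]{mei}. This route is the closest to ours in spirit. O'Donoghue \cite{od} extends the identity to Bregman divergences, for differentiable $\Omega$ and an interior optimal policy. On the boundary, which sparse regularizers reach, his result bounds the suboptimality only from below. Working directly with $B-T^\pi$ removes these restrictions, along with the visitation measures and the performance difference lemma.
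\end{enumerate}

\subsection{Fast Linear Convergence of RMPI}

Running the proof of Theorem~\ref{thm:quad} for finitely many evaluation steps gives the rate $\gamma^M$ directly in the infinity norm. We also treat the norm $\|z\|_{q_*}=\|F'(q_*)z\|$ used in \cite{li}.

\begin{theorem}[fast linear convergence of RMPI]\label{thm:lin}
For every $q_0$ and $M\ge1$, the RMPI iterates satisfy
\begin{equation}\label{mix}
e_{k+1}\le\gamma^Me_k+(1-\gamma^M)Ke_k^2 .
\end{equation}
Let $0<\theta<1-\gamma^M$. If $Ke_0\le\theta$, then
\begin{equation}\label{geom}
e_k\le(\gamma^M+\theta)^ke_0,
\end{equation}
and $e_{k+1}\le(\gamma^M+o(1))e_k$. If moreover $Ke_0\le\frac{(1-\gamma)\theta}{4(1+\gamma)}$, then
\begin{equation}\label{weighted}
\|q_{k+1}-q_*\|_{q_*}\le(\gamma^M+\theta)\|q_k-q_*\|_{q_*}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\pi$ be greedy for $q_k$ and put $u_j=(T^\pi)^j(q_k)$. Inserting $T^\pi(q_*)$ as before, we get
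\[
\|q_*-u_{j+1}\|\le(1-\gamma)Ke_k^2+\gamma\|q_*-u_j\|,
\]
and hence
\begin{equation}\label{inner}
\|q_*-u_j\|\le\gamma^je_k+(1-\gamma^j)Ke_k^2 .
\end{equation}
The case $j=M$ is \eqref{mix}. If $Ke_k\le\theta$, it gives $e_{k+1}\le(\gamma^M+\theta)e_k\le e_k$, so \eqref{geom} follows by induction. Then $e_k\to0$, and \eqref{mix} gives the asymptotic rate.

For \eqref{weighted}, let $\pi_*$ be greedy for $q_*$ and write $A_*=A_{\pi_*}$. Since $Ke_k\le1$, \eqref{inner} places $u_j$ within $e_k$ of $q_*$, and thus within $2e_k$ of $q_k$. By Lemma~\ref{lem}, both $B(u_j)-T^\pi(u_j)$ and $B(u_j)-T^{\pi_*}(u_j)$ have entries in $[0,4(1-\gamma)Ke_k^2]$. Subtracting them and using $T^{\pi_*}(q_*)=q_*$, we obtain
\[
\|(u_{j+1}-q_*)-A_*(u_j-q_*)\|\le4(1-\gamma)Ke_k^2 .
\]
Unrolling this over $j=0,\dots,M-1$ gives
\[
q_{k+1}-q_*=A_*^M(q_k-q_*)+w,\qquad\|w\|\le4Ke_k^2 .
\]
The matrix $A_*$ commutes with $F'(q_*)=A_*-I$, so $\|A_*^Mz\|_{q_*}\le\gamma^M\|z\|_{q_*}$ for all $z$. Finally, by \eqref{norms} and $e_k\le e_0$,
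\[
\|w\|_{q_*}\le4(1+\gamma)Ke_k^2\le\theta(1-\gamma)e_k\le\theta\|q_k-q_*\|_{q_*},
\]
which proves \eqref{weighted}.
\end{proof}

\textbf{Comparison with Prior Art.}
Put $\beta=\sqrt{1+\theta/(\gamma^M+2)}-1$, so that $0<\beta\le\theta/4$. In our notation, Theorem 4 of \cite{li} assumes $M\ge2$, $0<\theta<\gamma-\gamma^M$ and
\[
Ke_0<\frac{(1-\gamma)^3\beta}{2(1+\gamma)}.
\]
These conditions imply all the hypotheses of Theorem~\ref{thm:lin}. Its conclusions are the asymptotic rate $\gamma^M$, the bound \eqref{weighted}, and
\[
e_k\le\frac{1+\beta}{1-\gamma}(\gamma^M+\theta)^k\min\Bigl\{\frac{\|F(q_0)\|}{1-\beta},\,(1+\gamma)e_0\Bigr\}.
\]
The last bound follows from \eqref{geom}, because contraction of $B$ gives $(1-\gamma)e_0\le\|F(q_0)\|$. An unregularized counterpart of \eqref{mix}, stated in terms of the distance between transition matrices, appears in \cite[Section 6.5]{puterman}. Yao and Zhang \cite{yz} obtain a local rate that depends on the evaluation depth in an undiscounted regularized model.

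\section{The Third-Order Algorithm}

Following Shamanskii \cite{sham}, Li et al. \cite{li} use each Jacobian twice. Their algorithm, T-RPI, is
\[
\begin{aligned}
\bar q&=q_k-F'(q_k)^{-1}F(q_k),\\
q_{k+1}&=\bar q-F'(q_k)^{-1}F(\bar q).
\end{aligned}
\]
Its cubic rate also follows from Lemma~\ref{lem}, by the usual argument that a bounded convex function is locally Lipschitz.

\begin{theorem}[cubic convergence of T-RPI]\label{thm:cubic}
For every $q_0$, the T-RPI iterates satisfy
\begin{equation}\label{cubic}
e_{k+1}\le(2+Ke_k)^2K^2e_k^3 .
\end{equation}
In particular, if $e_0\le1/(3K)$, then $e_k\to0$ and $e_{k+1}\le(3K)^2e_k^3$ for all $k$.
\end{theorem}

\begin{proof}
If $e_k=0$, then $q_{k+1}=q_*$, so assume $\tau:=Ke_k>0$. Let $\pi$ be greedy for $q_k$ and put $D=B-T^\pi$. Each entry of $D$ is nonnegative and, as a maximum of affine functions, convex. Theorems~\ref{thm:nr} and~\ref{thm:quad} give $\bar q=T^\pi(\bar q)$ and $\|q_*-\bar q\|\le\tau e_k$. Therefore
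\[
\begin{aligned}
(I-A_\pi)(q_*-\bar q)&=q_*-T^\pi(q_*)=D(q_*),\\
(I-A_\pi)(q_{k+1}-\bar q)&=F(\bar q)=D(\bar q).
\end{aligned}
\]
Subtracting and using \eqref{norms}, we get
\begin{equation}\label{Ddiff}
(1-\gamma)e_{k+1}\le\|D(q_*)-D(\bar q)\|.
\end{equation}
Let $(u,w)$ be $(q_*,\bar q)$ or $(\bar q,q_*)$, and put $z=u+(u-w)/\tau$. Then $\|u-q_k\|\le(1+\tau)e_k$, so $\|z-q_k\|\le(2+\tau)e_k$. Since $(1+\tau)u=w+\tau z$, convexity gives $(1+\tau)D(u)\le D(w)+\tau D(z)$. By $D(u)\ge0$ and Lemma~\ref{lem},
\[
D(u)-D(w)\le\tau D(z)\le\tau(1-\gamma)K(2+\tau)^2e_k^2 .
\]
Using both choices of $(u,w)$ in \eqref{Ddiff} proves \eqref{cubic}. If $\tau\le1/3$, then $e_{k+1}\le\frac{49}{9}K^2e_k^3\le\frac{49}{81}e_k$, and the last claim follows by induction.
\end{proof}

\section{Verification of Convergence Rates}

We check the rates on an instance that can be solved exactly. Take one state, two actions, zero reward, and $\Omega(p)=\sum_ip_i\log p_i$, so that $\mu=1$. Both entries of $q_\pi$ equal $-\gamma\lambda\Omega(\pi)/(1-\gamma)$. The uniform policy is greedy for every constant vector, so its value is $q_*$.

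For RPI, let $q_0=q_*+\lambda(x,-x)$ with $x>0$, so that $e_0=\lambda x$. The greedy policy is proportional to $(\exp(x),\exp(-x))$, and
\[
e_1=\frac{\gamma\lambda}{1-\gamma}\bigl(x\tanh x-\log\cosh x\bigr)=Ke_0^2+O(e_0^4)
\]
as $x\to0$. Thus, for every $\gamma$ and $\lambda$, Theorem~\ref{thm:quad} fails if $K$ is replaced by a smaller constant.

For RMPI, let $q_0=q_*+(c,c)$. The greedy policy stays uniform and $e_k=\gamma^{Mk}|c|$, so the rate $\gamma^M$ in Theorem~\ref{thm:lin} is attained.

\section{Conclusion}

This paper derived the Newton interpretation of RPI and its quadratic convergence from a single bound on the gap between the Bellman operator and the operator of a greedy policy. The bound identifies the linearization at the current iterate, and at the optimal value it controls the next error with the optimal constant. It also covers inexact evaluation and the third-order scheme, so none of the five theorems of \cite{li} needs a Lipschitz estimate for the Jacobian.

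\end{document}
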